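\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}

\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\emp}{\mathrm{emp}}
\newcommand{\dTV}{d_{\mathrm{TV}}}

\title{Why Is ERM Slow on Product Distributions?\\ A Proof by One Fourier Coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A product distribution with $n$ coordinates, each taking $k$ values, can be learned from polynomially many samples. A theorem of Lin \cite{Lin22} says that Empirical Risk Minimization (ERM) does not achieve this: with fewer than $ck^n/\eps^2$ samples, the empirical distribution can have total variation error above $\eps$ with probability $1-O(1/k^n)$. This note gives a half-page, self-contained proof, with the same constant $c$ and failure probability at most $25/k^n$. We wrap the sample counts around the unit circle and average them. A small error forces the average to lie near the circle, while its first two moments, both in closed form, place it well inside. The only probabilistic inequality in the proof is Chebyshev's.
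\end{abstract}

\section{Introduction}

Independence among the coordinates of a distribution can make it much easier to learn. Guo, Huang, Tang and Zhang \cite{GHTZ21} show that if each of $n$ independent coordinates takes $k$ values, then the product of the empirical marginals is $\eps$-accurate in total variation, with probability $1-\delta$, after $O(\frac{nk}{\eps^2}\log\frac1\delta)$ samples. Lin \cite{Lin22} shows that the choice of estimator matters. The ordinary empirical distribution, on which ERM is based, needs $\Omega(k^n/\eps^2)$ samples even when the target is uniform, and with fewer it fails with high probability. A related failure of empirical means on product spaces, for a restricted family of events, appears in \cite{HMS26}.

\paragraph{Contribution of this note}
We give a simpler proof of Lin's theorem. The earlier arguments known to us (Sections~\ref{sec:poisson} and~\ref{sec:bdd}) work directly with the sum of the absolute deviations of the sample counts. They therefore have two separate tasks. One is to bound the mean absolute deviation of a count from below. The other is to control the dependence between counts, for which they invoke a general theorem. This suggests a question:
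\begin{center}
\emph{Is there a statistic that certifies a large error,\\ and whose mean and variance can simply be written down?}
\end{center}
In Section~\ref{sec:main} we use the average of $z^{X_j}$ over the counts $X_j$, for a suitable complex number $z$ of modulus one. Each $z^{X_j}$ is a product over the independent samples, so both tasks reduce to multiplying expectations.

\paragraph{Origins of the method}
It is classical that a concentrated distribution has a characteristic function of modulus close to one at low frequencies. Applying the second moment method to a Fourier mode is a standard way to bound mixing times from below, used by Diaconis and Shahshahani \cite{DS87} and by Wilson \cite{Wil04}. In particular, our covariance bound is a complex version of the comparison $1-2\gamma\le(1-\gamma)^2$ in the proof of \cite[Lemma~5]{Wil04}. Our contribution is to apply these ideas to the error of the empirical distribution, which we have not seen done before.

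\section{Distribution Learning}

Let $T=T^1\times\cdots\times T^n$, where every factor has $k$ elements. Put $N=k^n$ and label the points of $T$ by $1,\dots,N$. Let $S=(s_1,\dots,s_m)$ consist of $m\ge1$ independent samples from a distribution $D$ on $T$, and let $X_j$ count the samples equal to $j$. The \emph{empirical distribution} $\emp(S)$ gives mass $X_j/m$ to the point $j$. Throughout, we write
\[
 \lambda=\frac mN,\qquad
 d=\dTV(\emp(S),D)=\frac12\sum_{j=1}^N\Big|D(j)-\frac{X_j}{m}\Big|
 =\sum_{j=1}^N\Big(D(j)-\frac{X_j}{m}\Big)_+ .
\]
Unless stated otherwise, $D$ is uniform on $T$. This is a product distribution, with uniform factors.

\begin{fact}\label{fact}
For uniform $D$ and every $S$, we have $\frac1N\sum_j|X_j-\lambda|=2\lambda d$ and $d\ge1-\lambda$.
\end{fact}

The identity is a rescaling of the definition of $d$. The inequality holds because at least $N-m$ points are unsampled, and each contributes $1/N$ to the last sum above.

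The next two subsections describe earlier arguments for comparison. Nothing in them is used in our proof.

\subsection{The lower bound via Poisson approximation}\label{sec:poisson}

Lin \cite{Lin22} replaces the counts by independent Poisson variables, using a comparison theorem for balls and bins. He then combines the exact formula for the Poisson mean absolute deviation with Stirling's approximation and Chebyshev's inequality. The case $\lambda<2$ is left to a separate argument. The comparison theorem he cites requires $\Pr[d<\eps]$ to be monotone in $m$.\footnote{This step needs repair, since monotonicity can fail. For $N=2$ and $\eps=0.1$, the probabilities at $m=2,3,4$ are $1/2$, $0$ and $3/8$.}

\subsection{The lower bound via bounded differences}\label{sec:bdd}

The simplest earlier route we know assembles standard estimates. The bound of Berend and Kontorovich \cite[Lemma~6]{BK12} on the binomial mean absolute deviation, derived from de~Moivre's formula, gives $\E d\ge\sqrt{(N-1)/(8m)}$ for $m\ge N\ge2$. McDiarmid's inequality \cite{McD89} gives $\Pr[d\le\E d-t]\le e^{-2mt^2}$. Small $m$ is again treated separately.

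One can replace the first ingredient by the binomial fourth moment and H\"older's inequality, and the second by the Efron--Stein inequality or by negative association. Each variant still needs both an anti-concentration estimate and a theorem that handles dependence. With McDiarmid's inequality, the extra machinery does yield a failure probability of $e^{-\Omega(N)}$, which is smaller than the one claimed in \cite{Lin22} or here.

\section{Exponential Sample Complexity of ERM via One Fourier Coefficient}\label{sec:main}

Here is Theorem~1 of \cite{Lin22}, with its constants made explicit.

\begin{theorem}\label{thm}
Let $D$ be the uniform distribution on $T$, and let $0<\eps\le0.982$. If
\[
 m<0.017\,\frac{k^n}{\eps^2},
\]
then $\dTV(\emp(S),D)>\eps$ with probability at least $1-25/k^n$.
\end{theorem}

\noindent\textbf{Remark 1.}
The hypothesis in \cite{Lin22} is $m<ck^n/\eps^2$ with $0<c<0.017$. Theorem~\ref{thm} covers all these values of $c$ at once, with the same distribution $D$.

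\medskip
\noindent\textbf{Remark 2.}
No range for $\eps$ is stated in \cite{Lin22}, but one is necessary, and ours is nearly the largest possible. At $\eps=0.983$ and $c$ close to $0.017$, the statement is false for every choice of $D$. Appendix~\ref{app} locates the threshold for each $c$ and proves the statement up to that threshold. The proof of Theorem~\ref{thm} does not use the appendix.

\medskip
When $\lambda<1/2$, the theorem holds for every $S$, because too few points have been sampled (compare the warm-up argument in \cite{Lin22}). Indeed, $d\ge1-\lambda$, so it suffices to check that $\eps+\lambda<1$. This is clear if $\eps\le1/2$. Otherwise $\eps+\lambda<\eps+0.017/\eps^2$, and this convex function of $\eps$ is below $1$ at both $\eps=1/2$ and $\eps=0.982$.

For larger $\lambda$, the idea is that the counts fluctuate on the scale $\sqrt\lambda$. If we wrap the integers around the unit circle in steps of order $1/\sqrt\lambda$, the counts should spread out, and their center of mass should lie well inside the circle.

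\subsection{Proof of Theorem~\ref{thm}}\label{sec:proof}

It remains to treat $\lambda\ge1/2$. We may assume $N>25$, since otherwise the claim is vacuous. In particular $m>2$. As $1-1/\lambda\in[-1,1]$, there is a complex number $z$ with $|z|=1$ and $\operatorname{Re}z=1-1/\lambda$. It satisfies $|z-1|^2=2/\lambda$. Define
\[
 W=\frac1N\sum_{j=1}^N z^{X_j}.
\]

\paragraph{A small error makes $|W|$ large.}
Let $b$ be an integer median of $X_1,\dots,X_N$. A median minimizes the sum of absolute deviations, so $\sum_j|X_j-b|\le\sum_j|X_j-\lambda|$. Consecutive powers of $z$ are at distance $|z-1|$, so the triangle inequality and Fact~\ref{fact} give
\begin{equation}\label{eq:det}
 1-|W|\;\le\;|z^b-W|\;\le\;\frac{|z-1|}{N}\sum_{j=1}^N|X_j-b|\;\le\;\sqrt{8\lambda}\,d .
\end{equation}
Since $8\lambda\eps^2<0.136<(2/5)^2$, the event $d\le\eps$ implies $|W|>3/5$.

\paragraph{But $|W|$ is rarely large.}
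Each sample independently contributes a factor to $z^{X_j}$, equal to $z$ with probability $1/N$ and to $1$ otherwise. Hence $\mu=\E W=(1+\frac{z-1}{N})^m$, and
\begin{equation}\label{eq:mean}
 |\mu|^2=\Big(1-\frac2m+\frac{2}{mN}\Big)^m\le e^{-2+2/N}<\Big(\frac25\Big)^2 .
\end{equation}
In the same way, for $j\ne\ell$,
\begin{equation}\label{eq:cov}
 \E\big[z^{X_j}\,\bar z^{X_\ell}\big]
 =\Big(1+\frac{z-1}{N}+\frac{\bar z-1}{N}\Big)^m
 =\Big(1-\frac2m\Big)^m\le|\mu|^2 .
\end{equation}
The $N$ terms with $j=\ell$ equal $1$. Therefore $\E|W|^2\le\frac1N+|\mu|^2$, that is, $\E|W-\mu|^2\le\frac1N$. By Chebyshev's inequality,
\[
 \Pr[d\le\eps]\;\le\;\Pr\big[|W|>\tfrac35\big]\;\le\;\Pr\big[|W-\mu|>\tfrac15\big]\;\le\;\frac{25}{N}.
\]
This proves the theorem. \qed

\section{Conclusion and Future Directions}

One Fourier coefficient of the list of sample counts is enough to show that ERM needs exponentially many samples on a product distribution. The formula \eqref{eq:mean} replaces the estimate of the mean absolute deviation. The nearly identical formula \eqref{eq:cov} replaces Poisson approximation or bounded differences.

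It would be interesting to find an equally elementary proof of the exponential failure probability mentioned in Section~\ref{sec:bdd}. Another direction is to treat non-uniform distributions by giving each point its own frequency.

\appendix
\section*{Appendix}

\section{The Range of $\eps$ in Remark 2}\label{app}

\begin{proposition}
Fix $0<c\le0.017$ and $0.982<\eps<1$, and let $N\to\infty$.
\begin{enumerate}
\item If $c<\eps^2\ln(1/\eps)$ and $D$ is uniform, then $\Pr[d\le\eps]=O(1/N)$ for all $m<cN/\eps^2$. The implied constant depends only on $c$ and $\eps$.
\item If $c>\eps^2\ln(1/\eps)$ and $m$ is the largest integer below $cN/\eps^2$, then for large $N$ the probability $\Pr[d>\eps]$ is bounded away from $1$, uniformly over all distributions $D$ on $T$.
\end{enumerate}
\end{proposition}

At $\eps=0.983$ we have $\eps^2\ln(1/\eps)<0.0166$, so the second part gives the failure claimed in Remark~2.

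\begin{proof}
In both parts $\lambda<0.018$.

(1) Since $m<N$, the error $d$ is exactly the fraction of unsampled points. Its mean is $(1-1/N)^m$. Two given points are both unsampled with probability $(1-2/N)^m\le(1-1/N)^{2m}$, so its variance is at most $1/N$. (This is the moment computation of Section~\ref{sec:proof} at $z=0$.) The mean is at least $(1-1/N)^{cN/\eps^2}$, which tends to $e^{-c/\eps^2}>\eps$. Chebyshev's inequality gives the claim.

(2) Put $t_j=mD(j)$, so that $md=\sum_j(t_j-X_j)_+$. Let $L(t)=e^{-\lambda}(\lambda^2+(1-\lambda)t)$ be the tangent to $te^{-t}$ at $\lambda$. If $t_j\le1$, then concavity of $te^{-t}$ on $[0,1]$ gives
\[
 \E(t_j-X_j)_+=t_j\Pr[X_j=0]\le t_je^{-t_j}\le L(t_j).
\]
If $t_j>1$, we use that $X_j$ has mean $t_j$ and variance at most $t_j$, and that $(1-\lambda)e^{-\lambda}>1/2$:
\[
 \E(t_j-X_j)_+=\tfrac12\E|X_j-t_j|\le\tfrac12\sqrt{t_j}\le\tfrac12t_j\le L(t_j).
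\]
The $t_j$ have average $\lambda$, so summing gives $m\,\E d\le NL(\lambda)=me^{-\lambda}$. By Markov's inequality, $\Pr[d>\eps]\le e^{-\lambda}/\eps$, which tends to $e^{-c/\eps^2}/\eps<1$.
\end{proof}

\end{document}
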